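# Temporal-Difference Learning from a Number of Episodes That Is Independent of Span

Claude

*Autonomous unpublished manuscript*

## Abstract

Eligibility traces make the computation per time step independent of the span of a prediction. We show that the number of training episodes can be independent of the span as well, even when a prediction must be accurate at every step of an episode. We assume features of norm at most 1, returns in $[-1,1]$, and values that are exactly linear in the features, with a known bound $U\ge1$ on the norm of the weights. No Markov or mixing assumption is needed, and no error bound depends on the number of features $n$.

We first give a task with episodes of at most $T$ steps on which TD($\lambda$) and true online TD($\lambda$) need $\Omega(\sqrt T)$ episodes for every constant $\alpha$ and $\lambda$. We then introduce dyadic TD, which takes amortized $O(n)$ time per step. Its largest squared error per episode, summed over $K\ge U^2$ episodes, is $O(U\sqrt K\log^3T)$ in expectation. For large $n$ this matches the lower bound for one-step episodes, up to the logarithmic factor. With a second parameter setting, the expected number of episodes that contain an error of size $\varepsilon$ is $\tilde O(U\sqrt K/\varepsilon^3)$, with no dependence on $T$ at all.

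Finally, we consider optimal stopping with bounded payoffs, linear continuation values and fully observed episodes. An $O(n)$ variant of Q-learning has regret at most $8\sqrt U K^{3/4}$ for any number of stopping opportunities. For large $n$ this is within a constant factor of the best possible regret with a single opportunity.

## 1. Introduction

A robot that reads its sensors a hundred times per second, and predicts an outcome that is an hour away, makes 360,000 predictions before it sees that outcome. Temporal-difference (TD) methods (Sutton, 1988) are attractive here because their cost per step does not grow with this delay, which is called the *span*. Van Seijen, Mahmood, Pilarski, Machado and Sutton (2016) showed that this economy is compatible with an exact implementation of the online forward view. Van Hasselt and Sutton (2015) made independence of span a general design principle.

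These results concern computation. The purpose of a trace, however, is faster learning, and the scarce resource is usually the number of outcomes observed. This raises a statistical question. Can a linear-time method learn all the predictions in a long episode from about as many episodes as it would need if each episode had one step?

Finite-time analyses of linear TD learning bound an error that is averaged over time steps. Such an average hardly registers a brief event, even one that occurs in every episode, such as the moment a gripper makes contact. Converting it into a guarantee for every step costs a factor of the episode length. We therefore study the *largest* error in an episode.

For bounded features and returns, and values that are linear in the features with bounded weights, the answer is yes. Tuning $\alpha$ and $\lambda$ does not achieve this (Theorem 1). A trace that covers all time scales does, at the optimal rate up to a polylogarithmic factor in the span (Theorem 2). If the trace measures time by how far the predictions have moved, the span disappears from the bound, at the price of a worse dependence on the accuracy (Theorem 3). The same reasoning solves a control problem: when episodes are fully observed, optimal stopping over any horizon has the minimax regret of a single decision, up to a constant (Theorem 4). To our knowledge, these are the first guarantees of this kind for linear-time methods with general features.

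The starting point is a detail in the derivation of true online TD($\lambda$), a modified TD error that evaluates each state only once. Errors of this form telescope exactly, however far the weights move during an episode. We extend this property to a trace with many time scales.

Section 2 fixes the setting, and Section 3 gives two lower bounds. Section 4 develops dyadic TD, and Section 5 treats optimal stopping. Sections 6 and 7 discuss earlier work and the remaining limitations. The theorems are proved in the appendices.

## 2. Background

Vectors are bold and norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants.

### 2.1 Episodic Prediction

A learner observes $K$ episodes. At steps $t=1,\dots,T$ of an episode it sees a feature vector $\boldsymbol\phi_t\in\mathbb R^n$ with $\|\boldsymbol\phi_t\|\le1$. It then receives a reward $R_{t+1}$ and learns whether the episode has ended. The length $T$ may be random, and is finite with probability one. We set $R_1:=0$ and omit the episode index where possible.

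The rewards are bounded by some constant, which plays no role, and the return $G:=R_2+\dots+R_{T+1}$ lies in $[-1,1]$. Let $\mathcal F_t$ be the history up to step $t$, including all earlier episodes. The *value* at step $t$ is
$$v_t:=\mathbb E[R_{t+1}+\dots+R_{T+1}\mid\mathcal F_t],\qquad v_{T+1}:=0 .$$
In a Markov reward process this is the usual state value. We do not require the Markov property, nor that episodes be independent or identically distributed.

The process $M_t:=R_1+\dots+R_t+v_t=\mathbb E[G\mid\mathcal F_t]$ is a martingale in $[-1,1]$. Its increments $d_t:=R_{t+1}+v_{t+1}-v_t$ therefore satisfy
$$\mathbb E[d_t\mid\mathcal F_t]=0,\qquad \mathbb E\sum_{t=1}^Td_t^2\le1. \tag{1}$$

We call the values *$U$-linear* if there is a fixed vector $\mathbf u$ with $\|\mathbf u\|\le U$ such that $v_t=\mathbf u^\top\boldsymbol\phi_t$ at all steps of all episodes. Throughout, $U\ge1$, and the learner knows $U$ and $K$.

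A continuing task with discount factor $\gamma<1$ and rewards in $[-1,1]$ fits this setting. After each transition, declare the episode over with probability $1-\gamma$, and count only the reward of that last transition. Then $v_t$ is $1-\gamma$ times the discounted value.

### 2.2 TD($\lambda$) and True Online TD($\lambda$)

With $\mathbf z_0=\mathbf 0$ and $\boldsymbol\phi_{T+1}=\mathbf 0$, both methods can be written as
$$\begin{aligned}
\mathbf z_t&=\lambda\mathbf z_{t-1}+\boldsymbol\phi_t-\iota\,\alpha\lambda(\mathbf z_{t-1}^\top\boldsymbol\phi_t)\boldsymbol\phi_t,\\
\boldsymbol\theta_{t+1}&=\boldsymbol\theta_t+\alpha\big(R_{t+1}+\boldsymbol\theta_t^\top\boldsymbol\phi_{t+1}-\boldsymbol\theta_t^\top\boldsymbol\phi_t\big)\mathbf z_t+\iota\,\alpha\big((\boldsymbol\theta_t-\boldsymbol\theta_{t-1})^\top\boldsymbol\phi_t\big)(\mathbf z_t-\boldsymbol\phi_t).
\end{aligned}\tag{2}$$
Here $\iota=0$ gives accumulate TD($\lambda$) and $\iota=1$ gives true online TD($\lambda$). In deriving the latter, van Seijen et al. (2016) use the modified TD error
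$$R_{t+1}+\boldsymbol\theta_t^\top\boldsymbol\phi_{t+1}-\boldsymbol\theta_{t-1}^\top\boldsymbol\phi_t .$$
It has the form $R_{t+1}+Y_{t+1}-Y_t$ for a single sequence of predictions $Y_t$. Both of our algorithms are built on such a sequence.

## 3. The Uniform Error

The *uniform error* of a weight vector $\mathbf w$ in an episode is
$$\operatorname{err}(\mathbf w):=\max_{1\le t\le T}|\mathbf w^\top\boldsymbol\phi_t-v_t| .$$
We write $\operatorname{err}_k$ for the uniform error in episode $k$. It bounds the error at any step of interest, including a step selected in hindsight.

### 3.1 A Benchmark from One-Step Episodes

When $T=1$ the task is ordinary regression. A standard Assouad argument (see Tsybakov, 2009) gives the rate to aim for.

**Proposition 1.** *Let $U\le\sqrt K$ and $n\ge U\sqrt K$. For every learner there is a task with $T=1$ and $U$-linear values on which the expected total squared error over $K$ episodes is at least $U\sqrt K/96$.*

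**Proof.** Let $D=\lfloor U\sqrt K\rfloor$ and $\Delta=\frac14\sqrt{D/K}\le\frac14$. Give the first $D$ coordinates of $\mathbf u$ independent uniform values $\pm\Delta$, and set the others to zero. Then $\|\mathbf u\|\le U$. Each episode shows a uniformly chosen basis vector $i\le D$ and pays $\pm1$ with mean $u_i$.

Changing the sign of $u_i$ changes the law of at most $K$ episodes by a Kullback–Leibler divergence of at most
$$\frac KD\,\Delta\ln\frac{1+\Delta}{1-\Delta}\le\frac KD\cdot\frac83\Delta^2=\frac16 .$$
By Pinsker's inequality, the total variation distance is below $1/3$. In each episode the learner therefore misses the sign of the value with probability at least $1/3$. Averaged over $\mathbf u$, its total squared error is at least $K\Delta^2/3=D/48$, and $D\ge U\sqrt K/2$. ∎

### 3.2 Comparison to Accumulate and True Online TD($\lambda$)

Fix an odd $T\ge9$ and let $h=2/(T+1)$. The *three-feature example* has three equally likely types of episode, drawn independently. Each type has its own feature, and the other two features are zero.

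- **Brief.** There is one step, with feature value 1 and reward 1.
- **Noisy.** There are $T$ steps with feature value 1. The last reward is $\pm1$ with equal probability, and the others are 0.
- **Slow.** There are $T$ steps with feature values $\phi_t=h\min\{t,T+1-t\}$ and rewards $R_{t+1}=\phi_t-\phi_{t+1}$.

The values are linear, with $\mathbf u=(1,0,1)$.

**Theorem 1.** *Run accumulate or true online TD($\lambda$) on the three-feature example, from zero weights, with any constants $\alpha>0$ and $\lambda\in[0,1]$. For $2\le k\le c\sqrt T$, episode $k$ contains an error of at least $1/8$ with probability at least $1/18$. This holds whether predictions use the current weights or the weights from the start of the episode.*

The proof is in Appendix A. Write $\ell=1/(1-\lambda)$ for the length of the trace. The noisy episodes force $\alpha\ell$ to be small. The brief episodes then take about $\ell$ repetitions to learn. In a slow episode, the updates on the way up almost cancel those on the way down, so about $T/\ell$ repetitions are needed. No single time scale makes both numbers small.

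## 4. Dyadic TD

### 4.1 The Forward View

The method designates some steps $1=\tau_1<\dots<\tau_I\le T$ of each episode as *checkpoints*. It has an integer parameter $J\ge1$ and keeps $I<2^J$. We write $L:=J+1$. In the simplest case every step is a checkpoint.

In the forward view, every step receives a one-step TD update. In addition, for each level $j=0,\dots,J-1$, every checkpoint whose index is a multiple of $2^j$ is updated towards the return that bootstraps $2^j$ checkpoints later. Until that checkpoint arrives, the return bootstraps from the current step.

To obtain the backward view, let $i(t)$ be the number of checkpoints up to step $t$, and let $\lfloor i\rfloor_j:=2^j\lfloor i/2^j\rfloor$. For a sequence $x_1,\dots,x_T$, put $x_0:=0$ and $x_t:=0$ for $t>T$. Put $\tilde x_i:=x_{\tau_i}$ for $1\le i\le I$, and $\tilde x_i:=0$ for all other $i$. Define
$$(Hx)_t:=x_t+\sum_{j=0}^{J-1}\tilde x_{\lfloor i(t)\rfloor_j}.$$
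The *dyadic trace* is $\mathbf z_t:=(H\boldsymbol\phi)_t$, and $\|\mathbf z_t\|\le L$. Given predictions $Y_t$, with $Y_{T+1}=0$, the update is
$$\delta_t=R_{t+1}+Y_{t+1}-Y_t,\qquad\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\alpha\delta_t\mathbf z_t . \tag{3}$$
Here $\boldsymbol\theta_0=\boldsymbol\theta_1$ is the weight vector at the start of the episode. Because the $\delta_t$ telescope, (3) implements the forward view exactly at all times.

### 4.2 The Algorithm

The obvious prediction is $Y_t=\boldsymbol\theta_{t-1}^\top\boldsymbol\phi_t$. However, the trace contains old features, whose predictions were made with old weights. We compensate for this by defining $Y_t$ as the solution of
$$(HY)_t=\boldsymbol\theta_{t-1}^\top\mathbf z_t . \tag{4}$$
That is, the trace of the predictions must equal the prediction for the trace. Equation (4) is a scalar linear equation in which $Y_t$ has a positive integer coefficient.

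The $Y_t$ depend on the history of the episode. To obtain an ordinary linear value function, the method keeps a second vector $\mathbf w$, which is fixed during each episode. We write $\mathbf w_k$ for its value in episode $k$.

Call a step *marked* if it is a checkpoint, directly precedes a checkpoint, or is the last step. When an episode ends, $\mathbf w$ is updated towards $Y_t$ at the marked step where the two disagree most.

The vector $\mathbf w$ also determines the checkpoints. A new one is placed whenever the predicted return
$$X_t:=R_1+\dots+R_t+\mathbf w^\top\boldsymbol\phi_t$$
has moved by at least $\eta$ since the previous one.

**Algorithm 1: dyadic TD**

```
INPUT: α, J, η
θ ← 0;  w ← 0
For each episode:
    ψ_j ← 0 and y_j ← 0 for 0 ≤ j < J
    i ← 0;  z_old ← 0;  Y_old ← 0
    For t = 1, ..., T:
        observe R_t and φ_t;  compute X_t;  m ← 0
        if t = 1, or (i < 2^J − 1 and |X_t − X_last| ≥ η):
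            i ← i + 1;  X_last ← X_t
            m ← 1 + (number of trailing binary zeros of i)
        z   ← (m+1) φ_t + Σ_{j ≥ m} ψ_j
        Y_t ← (θᵀz − Σ_{j ≥ m} y_j) / (m+1)
        ψ_j ← φ_t and y_j ← Y_t for j < m
        θ ← θ + α (R_t + Y_t − Y_old) z_old
        z_old ← z;  Y_old ← Y_t
    θ ← θ + α (R_{T+1} − Y_old) z_old
    s ← a marked step that maximizes |Y_s − wᵀφ_s|
    w ← w + (Y_s − wᵀφ_s) φ_s
```

The step $s$ can be tracked as a running maximum, so the memory is $O(nL)$. On average at most two of the vectors $\boldsymbol\psi_j$ change per step. Maintaining the two sums incrementally therefore gives amortized $O(n)$ time per step.

### 4.3 Why Does the Trace Control the Largest Error?

Define the *energy* of a sequence as the sum of its squared increments at all scales:
$$\mathcal E(x):=\sum_{t=0}^{T}(x_{t+1}-x_t)^2+\sum_{j=0}^{J-1}\mathcal E_j(x),\qquad\mathcal E_j(x):=\sum_{b\ge0}\big(\tilde x_{(b+1)2^j}-\tilde x_{b2^j}\big)^2 .$$
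Applied to the prediction errors, part (a) below says that the update makes progress in proportion to their energy. Part (b) says that a single large error at a marked step already has large energy.

**Proposition 2.** *For all sequences $x$ and $y$:*

*(a)* $\;2\sum_{t=1}^T(Hx)_t(x_{t+1}-x_t)=-\mathcal E(x)$.

*(b)* $\;x_t^2\le L\,\mathcal E(x)$ *at every marked step $t$.*

*(c) If every step is a checkpoint, then* $\big|\sum_{t=1}^T(Hy)_t(x_{t+1}-x_t)\big|\le L\sqrt{\mathcal E(x)\mathcal E(y)}$.

**Proof.** The factor $\tilde y_{\lfloor i(t)\rfloor_j}$ is constant on each run of steps with the same value $b=\lfloor i(t)/2^j\rfloor$, and it vanishes for $b=0$. Telescoping within each run gives
$$\sum_{t=1}^T\tilde y_{\lfloor i(t)\rfloor_j}(x_{t+1}-x_t)=\sum_{b\ge0}\tilde y_{b2^j}\big(\tilde x_{(b+1)2^j}-\tilde x_{b2^j}\big)=:B_j .$$

(a) Every finitely supported sequence with $p_0=0$ satisfies $2\sum_bp_b(p_{b+1}-p_b)=-\sum_b(p_{b+1}-p_b)^2$. Apply this to $x$ itself, and to each $B_j$ with $y=x$.

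(b) Since $\lfloor i\rfloor_0=i$ and $\lfloor i\rfloor_J=0$, we have
$$\tilde x_i=\sum_{j=0}^{J-1}\big(\tilde x_{\lfloor i\rfloor_j}-\tilde x_{\lfloor i\rfloor_{j+1}}\big).$$
The $j$-th term is zero or one of the increments in $\mathcal E_j(x)$. A marked step that is not a checkpoint differs by a one-step increment from a checkpoint or from $x_{T+1}=0$. So $x_t$ is a signed sum of at most $L$ different increments appearing in $\mathcal E(x)$, and Cauchy–Schwarz applies.

(c) Here $\tilde x=x$ and $\tilde y=y$. Also $B_J=0$, because $T<2^J$. Pairing adjacent terms gives
$$B_j-B_{j+1}=\sum_{b\ge0}\big(y_{(2b+1)2^j}-y_{2b2^j}\big)\big(x_{(2b+2)2^j}-x_{(2b+1)2^j}\big).$$
Hence $|B_j|\le\sum_{i=j}^{J-1}\sqrt{\mathcal E_i(x)\mathcal E_i(y)}\le\sqrt{\mathcal E(x)\mathcal E(y)}$. The sum in (c) equals $B_0+\sum_{j<J}B_j$, which has $L$ terms. ∎

### 4.4 How Many Episodes Are Needed?

Both results in this section use the step-size
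$$\alpha=\min\Big\{\frac1{24L^2},\ \frac U{L\sqrt K}\Big\}. \tag{5}$$
The first does not require the values to be linear.

**Theorem 2.** *Suppose that no episode is longer than $T_{\max}$. Run dyadic TD with $\eta=0$, $J=\lceil\log_2(T_{\max}+1)\rceil$ and step-size (5). For any $\mathbf u$ with $\|\mathbf u\|\le U$, let $\xi^k$ be the sequence $\mathbf u^\top\boldsymbol\phi_t-v_t$ in episode $k$. Then*
$$\sum_{k=1}^K\mathbb E\big[\operatorname{err}_k(\mathbf w_k)^2\big]\le C\Big(L^2U\sqrt K+L^3U^2+L^3\sum_{k=1}^K\mathbb E\,\mathcal E(\xi^k)\Big).$$
*For $U$-linear values the last term can be dropped.*

The proof is in Appendix B. For $U$-linear values, in the regime of Proposition 1, the bound is optimal up to a factor $O(L^3)$.

If the episodes are independent and identically distributed, then by convexity the average of $\mathbf w_1,\dots,\mathbf w_K$ has expected squared uniform error at most $1/K$ times this bound. On the three-feature example, $O(\log^4T)$ episodes thus suffice for any fixed accuracy. Theorem 1 requires $\Omega(\sqrt T)$ episodes of both older methods.

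The approximation term measures roughness as well as size. Suppose that $\xi^k$, including its jumps at the two ends, is a martingale of variance at most $\zeta^2$ plus a process of total variation at most $\zeta$. Then $\mathbb E\,\mathcal E(\xi^k)\le4L\zeta^2$, however finely time is discretized. On the other hand, a small error that oscillates rapidly can have large energy.

The logarithm of $T_{\max}$ appears because every step is a checkpoint. A bounded martingale, however, makes few moves of a given size, whatever its length. Placing checkpoints only at such moves removes the span from the bound.

**Theorem 3.** *Suppose that the values are $U$-linear, and let $0<\varepsilon\le1$. Run dyadic TD with $\eta=\varepsilon/4$, $J=\lceil\log_2(K+2)\rceil$ and step-size (5). Then, whatever the lengths of the episodes,*
$$\sum_{k=1}^K\Pr\big[\operatorname{err}_k(\mathbf w_k)\ge\varepsilon\big]\le\frac C{\varepsilon^3}\big(L^2U\sqrt K+L^3U^2\big).$$

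The proof is in Appendix C. Here $L$ grows only as $\log K$. So $K=\tilde O(U^2/(\varepsilon^6p^2))$ episodes bring the expected fraction of episodes containing any error of size $\varepsilon$ below $p$. The parameters, the memory, the time per step and the number of episodes are all independent of the span. The expected length of an episode may even be infinite.

## 5. Control: Optimal Stopping

Now let each step also show a payoff $g_t\in[-1,1]$, which the learner can accept by stopping. If it never stops, it receives a final payoff $g_{T+1}\in[-1,1]$. Stopping does not affect the process, and the learner observes the whole episode in either case. This is the usual situation when an exercise rule for an option is learned from price paths.

The optimal value $W_t$ and the continuation value $q_t$ satisfy
$$W_{T+1}=g_{T+1},\qquad q_t=\mathbb E[W_{t+1}\mid\mathcal F_t],\qquad W_t=\max\{g_t,q_t\}.$$
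We assume that $q_t=\mathbf u^\top\boldsymbol\phi_t$ for a fixed $\mathbf u$ with $\|\mathbf u\|\le U$. If the learner stops at $\tau\in\{1,\dots,T+1\}$, its *regret* is the sum of $\mathbb E[W_1-g_\tau]$ over the $K$ episodes.

We make three changes to Q-learning for optimal stopping (Tsitsiklis and Van Roy, 1999):

1. Each state is evaluated once, as in the modified TD error.
2. The learner stops as soon as the payoff comes within a margin $b$ of its prediction.
3. From that step onwards, the step-size is doubled.

**Algorithm 2: span-independent Q-learning for optimal stopping**

```
INPUT: α, b
θ ← 0
For each episode:
    m ← 1;  z_old ← 0;  Y_old ← 0
    For t = 1, ..., T:
        observe φ_t and g_t;  Y ← θᵀφ_t
        θ ← θ + α (max{g_t, Y} − Y_old) z_old
        if m = 1 and g_t ≥ Y − b:
            accept g_t and keep observing;  m ← 2
        z_old ← m φ_t;  Y_old ← Y
    θ ← θ + α (g_{T+1} − Y_old) z_old
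```

The margin handles stopping too late. At every step where the learner wrongly continues, it overestimates by more than $b$, and the update makes progress in proportion to the loss at that step. The doubling handles stopping too early. It breaks the telescoping sum at $\tau$ and leaves behind the squared error at that step.

**Theorem 4.** *Let $U\le\sqrt K$. In the setting of this section, Algorithm 2 with $\alpha=U/(12\sqrt K)$ and $b=\frac52\sqrt U K^{-1/4}$ has regret at most*
$$8\sqrt U\,K^{3/4},$$
*whatever the lengths of the episodes. Conversely, if $n\ge U\sqrt K$, every learner has regret at least $\sqrt U K^{3/4}/17$ on some such task with $T=1$.*

The proof is in Appendix D. Algorithm 2 uses $O(n)$ memory and $O(n)$ time per step.

## 6. Related Work

### 6.1 Traces and Independence of Span

True online TD($\lambda$) (van Seijen et al., 2016) supplies the modified TD error, and the aim of an exact relation between the two views at every step. Van Hasselt and Sutton (2015) formulated computational independence of span, and also separated online weights from trusted weights. Neither paper bounds the number of episodes needed.

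With a table, first-visit Monte Carlo and replacing traces (Singh and Sutton, 1996) already give each visited state one sample per episode. Dyadic TD plays a similar role for general features. Cheikhi and Russo (2023) showed, also with a table, that batch TD can estimate differences of values with an error governed by a crossing time in place of the horizon. Returns with non-geometric weights were proposed by Konidaris, Niekum and Thomas (2011). The doubling in Algorithm 2 is an emphatic weighting (Sutton, Mahmood and White, 2016), with interest at the first step and at the stopping step.

### 6.2 Finite-Time Analysis

Schapire and Warmuth (1996) bounded the total squared loss of a modified TD($\lambda$) on arbitrary sequences. Their method also corrects for old predictions, by recomputing them with the current weights. Bhandari, Russo and Singal (2018) and Lee and Orabona (2025, 2026) proved finite-time bounds for linear TD learning on Markov chains. All of these results sum or average the error over time steps. They do not give a span-independent bound on the uniform error.

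Several of our tools are classical.

- The distance argument in Appendix B follows Cesa-Bianchi, Long and Warmuth (1996).
- The one-step case of Proposition 2(a) is a pathwise form of the Dirichlet-norm identity of Ollivier (2018) and Liu and Olshevsky (2021).
- Proposition 2(b) is the chaining step of the Rademacher–Menshov inequality, and 2(c) is a dyadic form of the argument of Young (1936).
- Updating at the worst example is familiar from minimizing a maximal loss (Shalev-Shwartz and Wexler, 2016).

### 6.3 Horizon-Free Learning and Optimal Stopping

Jiang and Agarwal (2018) asked whether long horizons increase the number of episodes needed when the total reward is bounded. Horizon-free bounds are now known for tabular problems (Zhang, Ji and Du, 2022; Zhou, Zhang, Fazel and Du, 2026). Up to logarithms, they are also known for linear transition models (Zhou and Gu, 2022; Zhang, Lee, Chen and Du, 2024). Those works handle general exploration, which we do not. Their bounds are polynomial in the number of states or features, and their methods store models or matrices. We assume only that one value function is linear.

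Regression methods for optimal stopping go back to, among others, Tsitsiklis and Van Roy (1999, 2001) and Longstaff and Schwartz (2001). The finite-sample bounds of Egloff (2005), Zanger (2013) and Bhandari et al. (2018) allow approximation error, but grow with the number of stopping dates or with $1/(1-\gamma)$. Other approaches optimize directly over a class of stopping rules (Belomestny, 2011) or use nested simulation (Chen and Goldberg, 2018). Theorem 4 requires exact linearity. In exchange, it removes the horizon with a single pass over ordinary sample paths.

## 7. Conclusions

When the values are linear in the features with bounded weights, long episodes need not increase the number of episodes that a linear-time TD method requires. This holds for accuracy at every step, and for the regret of optimal stopping. It does not hold for accumulate or true online TD($\lambda$) with constant parameters.

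The results have limits. Theorems 3 and 4 assume exact linearity. The span can also re-enter through $U$, for example if every time step is given its own weights. Theorem 2 is nearly optimal but has logarithmic factors in the span, while Theorem 3 removes them and loses a factor $1/\varepsilon$. We do not know whether one linear-time method can have both properties. Control with general actions is not covered, and we report no experiments.

## Appendix A. Proof of Theorem 1

The three weights evolve separately. For the active feature, let $a_t:=\alpha z_t$. By (2),
$$a_t=\lambda(1-\iota\alpha\phi_t^2)a_{t-1}+\alpha\phi_t,\qquad a_0=0 . \tag{6}$$
In a noisy episode the weight changes only at the end, from $\theta$ to $\theta+\beta(R_{T+1}-\theta)$, where $\beta$ is the value of $a_T$ in such an episode.

**Case 1: $\beta\ge1/8$.** The two possible results differ by $2\beta$, so one of them has absolute value at least $1/8$. With probability at least $1/18$, episodes $k-1$ and $k$ are both noisy and this result occurs in episode $k-1$.

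This case includes all $\alpha>1$. For $\iota=0$ we have $\beta\ge\alpha$. For $\iota=1$, put $\kappa=\lambda(\alpha-1)$. As $T$ is odd, $\beta=\alpha(1+\kappa^T)/(1+\kappa)\ge1$.

From now on, $\alpha\le1$ and $\beta<1/8$. In a noisy episode $a_t$ is then nondecreasing, so (6) gives $a_t\ge\lambda a_{t-1}+\frac78\alpha$. Hence
$$\alpha\sum_{i<T}\lambda^i\le\frac17 . \tag{7}$$

**Case 2: $\lambda\ge1-1/\sqrt T$.** The sum in (7) is at least $\sqrt T/2$, so $\alpha\le2/(7\sqrt T)$. Before episode $k\le\sqrt T$, the error of the brief weight is at least $(1-\alpha)^k\ge5/7$. Episode $k$ is brief with probability $1/3$.

**Case 3: $\ell=1/(1-\lambda)<\sqrt T$.** Now $\lambda^T\le1/2$, so (7) gives $A:=\alpha\ell\le2/7$. Consider a slow episode, and put
$$x_t=\theta_t-1,\qquad\Delta_t=\phi_{t+1}-\phi_t=\pm h,\qquad\mu_t=\iota\phi_t(a_t-\alpha\phi_t).$$
Then $0\le\mu_t\le a_t\le A$ and $\mu_1=0$. Equation (2) becomes
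$$x_{t+1}-x_t=a_t\Delta_tx_t+\mu_t(x_t-x_{t-1}).$$
The relative changes $r_t:=x_{t+1}/x_t-1$ satisfy $r_t=a_t\Delta_t+\mu_tr_{t-1}/(1+r_{t-1})$. Since $h\le1/5$, induction gives $x_t\ne0$ and $|r_t|\le h$. Therefore
$$r_t=a_t\Delta_t+\mu_tr_{t-1}+O(h^2),$$
where all implied constants are absolute.

For a constant feature value $\phi$, the fixed point of (6) is $f(\phi)=A\phi/(1+\iota\lambda A\phi^2)$. This function is 1-Lipschitz on $[0,1]$. Thus
$$|a_t-f(\phi_t)|\le\lambda\big(|a_{t-1}-f(\phi_{t-1})|+h\big),$$
which, with $\phi_0=0$, gives $|a_t-f(\phi_t)|\le\ell h$.

Let $\mu(\phi)=\iota\phi(f(\phi)-\alpha\phi)$ and $F=f/(1-\mu)$. Since $|\mu|\le2/7$, the function $F$ is bounded and Lipschitz with absolute constants. Put $p_t=r_t-F(\phi_t)\Delta_t$. Using $F=f+\mu F$, we obtain
$$p_t=\mu_tp_{t-1}+O(\ell h^2)\qquad\text{whenever }t\ge2\text{ and }\Delta_t=\Delta_{t-1}.$$
At $t=1$ and at the peak, $p_t=O(h)$. As $\mu_t\le2/7$, it follows that $\sum_t|p_t|=O(\ell h)$. In $\sum_tF(\phi_t)\Delta_t$, the rising and falling terms cancel except for $-hF(1)$. Hence
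$$\ln\frac{x_{T+1}}{x_1}=\sum_tr_t+O(Th^2)=O(\ell h)=O(T^{-1/2}).$$

For small enough $c$, every episode $k\le c\sqrt T$ therefore starts with $|x_1|\ge1/2$. With probability $1/3$ it is slow. At its peak the feature equals 1, and the current weight has error at least $\frac12(1-h)^{1/h-1}>1/8$. ∎

## Appendix B. Proof of Theorem 2

**Lemma 1.** *If $\boldsymbol\theta_1=\boldsymbol\theta_0$ and $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\alpha\mathbf h_t$ for $1\le t\le T$, then for every $\mathbf u$,*
$$\|\boldsymbol\theta_{T+1}-\mathbf u\|^2-\|\boldsymbol\theta_0-\mathbf u\|^2\le2\alpha\sum_t\mathbf h_t^\top(\boldsymbol\theta_{t-1}-\mathbf u)+3\alpha^2\sum_t\|\mathbf h_t\|^2 .$$

**Proof.** With $\mathbf h_0=\mathbf 0$, step $t$ changes the squared distance by
$$2\alpha\mathbf h_t^\top(\boldsymbol\theta_{t-1}-\mathbf u)+2\alpha^2\mathbf h_t^\top\mathbf h_{t-1}+\alpha^2\|\mathbf h_t\|^2 .$$
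Use $2\mathbf h_t^\top\mathbf h_{t-1}\le\|\mathbf h_t\|^2+\|\mathbf h_{t-1}\|^2$ and sum over $t$. ∎

**Lemma 2.** *Suppose that the episode lengths are bounded by some constant, and run dyadic TD with step-size (5). Let $\|\mathbf u\|\le U$, $\xi_t=\mathbf u^\top\boldsymbol\phi_t-v_t$ and $\Xi=\sum_k\mathbb E\,\mathcal E(\xi^k)$. If $\xi$ is identically zero, or if every step is a checkpoint, then*
$$\sum_{k=1}^K\mathbb E\max_{t\text{ marked}}(\mathbf w_k^\top\boldsymbol\phi_t-v_t)^2\le C\big(L^2U\sqrt K+L^3U^2+L^3\Xi\big).$$

**Proof.** All random variables below are bounded, so all expectations exist.

*The online predictions.* Let $e_t=Y_t-v_t$. Then $\delta_t=e_{t+1}-e_t+d_t$. By (4) and the linearity of $H$,
$$\mathbf z_t^\top(\boldsymbol\theta_{t-1}-\mathbf u)=(He)_t-(H\xi)_t .$$
This quantity is $\mathcal F_t$-measurable, so its product with $d_t$ has mean zero.

Apply Lemma 1 with $\mathbf h_t=\delta_t\mathbf z_t$. By Proposition 2(a) and 2(c),
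$$2\sum_t\big((He)_t-(H\xi)_t\big)(e_{t+1}-e_t)\le-\mathcal E(e)+2L\sqrt{\mathcal E(e)\mathcal E(\xi)}\le-\tfrac34\mathcal E(e)+4L^2\mathcal E(\xi).$$
Part (c) is not needed when $\xi=0$. Furthermore,
$$\sum_t\|\mathbf h_t\|^2\le2L^2\Big(\mathcal E(e)+\sum_td_t^2\Big).$$
By (1) and $6\alpha L^2\le1/4$, the expected change of $\|\boldsymbol\theta-\mathbf u\|^2$ over one episode is therefore at most
$$-\tfrac\alpha2\,\mathbb E\,\mathcal E(e)+4\alpha L^2\,\mathbb E\,\mathcal E(\xi)+6\alpha^2L^2 .$$
The squared distance starts at no more than $U^2$ and is never negative. Summing over episodes and using (5) gives
$$\sum_k\mathbb E\,\mathcal E(e^k)\le\frac{2U^2}\alpha+12\alpha L^2K+8L^2\Xi\le48L^2U^2+14LU\sqrt K+8L^2\Xi . \tag{8}$$

*The weights $\mathbf w$.* Let $s$ be the step selected at the end of episode $k$. Put $r_k=\mathbf w_k^\top\boldsymbol\phi_s-Y_s$ and $x_k=e_s-\xi_s$, so that $(\mathbf w_k-\mathbf u)^\top\boldsymbol\phi_s=r_k+x_k$. Then
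$$\|\mathbf w_{k+1}-\mathbf u\|^2-\|\mathbf w_k-\mathbf u\|^2\le-2r_k(r_k+x_k)+r_k^2\le-\tfrac12r_k^2+2x_k^2 .$$
Hence $\sum_kr_k^2\le2U^2+4\sum_kx_k^2$. Proposition 2(b) gives $x_k^2\le2L(\mathcal E(e^k)+\mathcal E(\xi^k))$.

By the choice of $s$ and Proposition 2(b), every marked step satisfies
$$(\mathbf w_k^\top\boldsymbol\phi_t-v_t)^2\le2r_k^2+2L\,\mathcal E(e^k).$$
The sum in the lemma is thus at most $4U^2+18L\sum_k\mathbb E\,\mathcal E(e^k)+16L\,\Xi$. Now apply (8). ∎

With $\eta=0$ and $T_{\max}<2^J$, every step is a checkpoint and is therefore marked. Theorem 2 follows from Lemma 2. ∎

## Appendix C. Proof of Theorem 3

**Reduction to bounded lengths.** For an integer $m$, end every episode longer than $m$ after step $m$, with final reward $R_{m+1}+v_{m+1}$. Keep the original filtration. The values are unchanged, and the new return $M_{m+1}$ lies in $[-1,1]$.

The algorithm behaves identically on the original and truncated processes unless one of the $K$ episodes is longer than $m$. The probability of this tends to zero as $m\to\infty$, and the claimed bound does not involve $m$. So we may assume that the lengths are bounded.

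**Two bad events.** Fix episode $k$, and let $x_t=\mathbf w_k^\top\boldsymbol\phi_t-v_t=X_t-M_t$. Let $\mathcal A$ be the event that $|x_t|>\eta/4$ at some marked step. By Markov's inequality,
$$\Pr[\mathcal A]\le\frac{16}{\eta^2}\,\mathbb E\max_{t\text{ marked}}x_t^2 . \tag{9}$$

Let $\mathcal B$ be the event that all $2^J-1$ checkpoints are used. On $\mathcal B\setminus\mathcal A$, the martingale $M$ moves by at least $\eta/2$ between consecutive checkpoints, and there are $2^J-2\ge K$ such moves.

Put $\tau_i=T+1$ for $i>I$. The $\tau_i$ are stopping times, so $\mathbb E\sum_i(M_{\tau_{i+1}}-M_{\tau_i})^2\le1$. Hence
$$\Pr[\mathcal B\setminus\mathcal A]\le\frac4{K\eta^2}. \tag{10}$$

**Errors between checkpoints.** Let $\mathcal D$ be the event that $|x_t|\ge\varepsilon=4\eta$ at some step. On $\mathcal D$, let $\rho$ be the first such step, and let $\sigma$ be the sign of $x_\rho$. Let $\rho'$ be the first $t>\rho$ with $\sigma(M_t-M_\rho)\ge\eta$, or $T+1$ if there is none. Off $\mathcal D$, set $\rho=\rho'=T+1$. Both are stopping times.

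Suppose that $\mathcal D$ occurs and $\mathcal A\cup\mathcal B$ does not. Let $s$ be the step just before the first checkpoint after $\rho$, or $s=T$ if there is no such checkpoint. Then $s$ is marked, so $|x_s|\le\eta/4$ and $s>\rho$.

Since the checkpoints are not exhausted, $X_\rho$ and $X_s$ are both within $\eta$ of the value of $X$ at the same checkpoint. Consequently,
$$\sigma(M_s-M_\rho)=|x_\rho|+\sigma(X_s-X_\rho)-\sigma x_s\ge4\eta-2\eta-\eta/4>\eta .$$
So $\sigma(M_{\rho'}-M_\rho)\ge\eta$ on this event. On the rest of $\mathcal D$ this quantity is at least $-2$.

The variable $\sigma\mathbf 1_{\mathcal D}$ is $\mathcal F_\rho$-measurable, so optional stopping gives
$$0=\mathbb E\big[\mathbf 1_{\mathcal D}\,\sigma(M_{\rho'}-M_\rho)\big]\ge\eta\Pr[\mathcal D\setminus(\mathcal A\cup\mathcal B)]-2\Pr[\mathcal A\cup\mathcal B].$$
Thus $\Pr[\mathcal D]\le(1+2/\eta)\Pr[\mathcal A\cup\mathcal B]$. Insert (9) and (10), sum over episodes, and apply Lemma 2 with $\xi=0$. The terms from (10) contribute $O(\eta^{-3})$ in total, which is absorbed because $U\ge1$. ∎

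## Appendix D. Proof of Theorem 4

As in Appendix C, we may assume bounded lengths. An episode truncated after step $m$ is given the final payoff $W_{m+1}$, which leaves $q_t$ unchanged. The loss per episode is bounded, so the regret converges as $m\to\infty$.

**Notation.** Let $Y_t=\boldsymbol\theta_{t-1}^\top\boldsymbol\phi_t$. Let $m_t=1$ for $1\le t<\tau$ and $m_t=2$ for $t\ge\tau$, with $m_0=0$. Both $Y_t$ and $m_t$ are $\mathcal F_t$-measurable. For $t\le T$, define
$$e_t=Y_t-q_t,\qquad\bar e_t=\max\{g_t,Y_t\}-W_t,\qquad d_t=W_{t+1}-q_t,$$
and put $e_{T+1}=\bar e_{T+1}=0$. Then $|\bar e_t|\le|e_t|$. The algorithm has the form of Lemma 1 with
$$\mathbf h_t=m_t(\bar e_{t+1}-e_t+d_t)\boldsymbol\phi_t .$$

The $d_t$ have conditional mean zero. Because $0\le1-W_t\le1-q_t$,
$$\mathbb E[d_t^2\mid\mathcal F_t]=\mathbb E[(1-W_{t+1})^2\mid\mathcal F_t]-(1-q_t)^2\le\mathbb E[(1-W_{t+1})^2\mid\mathcal F_t]-(1-W_t)^2 .$$
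Summing gives $\mathbb E\sum_td_t^2\le4$.

**The regret of one episode.** Let $\Lambda=\sum_{t<\tau}(W_t-q_t)$ be the loss from continuing too long. Since $W_t-W_{t+1}=W_t-q_t-d_t$, we have $\mathbb E[W_1-W_\tau]=\mathbb E\Lambda$.

If $\tau\le T$, then $g_\tau\ge Y_\tau-b$, so $W_\tau-g_\tau\le b+|e_\tau|$. This inequality also holds for $\tau=T+1$. Using $|e_\tau|\le e_\tau^2/(2b)+b/2$, we obtain
$$\mathbb E[W_1-g_\tau]\le\frac{\mathbb E[2b\Lambda+e_\tau^2]}{2b}+\frac{3b}2 . \tag{11}$$

**The progress in one episode.** Let $S=\sum_tm_t(e_t-\bar e_{t+1})^2$. Expanding the squares and shifting the index gives
$$2\sum_{t=1}^Tm_te_t(e_t-\bar e_{t+1})=S+\sum_{t=1}^T\big(m_te_t^2-m_{t-1}\bar e_t^{\,2}\big).$$
Every term of the last sum is nonnegative. Two kinds of term are larger.

- If $t=\tau\le T$, then $m_t=2$ and $m_{t-1}\le1$, so the term is at least $e_\tau^2$.
- If $t<\tau$ and $W_t>q_t$, then $W_t=g_t<Y_t-b$. Hence $\bar e_t>b$ and $e_t-\bar e_t=W_t-q_t$. The term is then at least $e_t^2-\bar e_t^{\,2}\ge2b(W_t-q_t)$.

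The last sum is therefore at least $2b\Lambda+e_\tau^2$.

Now apply Lemma 1, noting that $\boldsymbol\phi_t^\top(\boldsymbol\theta_{t-1}-\mathbf u)=e_t$ and
$$3\sum_t\|\mathbf h_t\|^2\le12S+24\sum_td_t^2 .$$
The terms $m_te_td_t$ have mean zero, and $\alpha\le1/12$. So the expected change of $\|\boldsymbol\theta-\mathbf u\|^2$ over the episode is at most
$$-\alpha\,\mathbb E[2b\Lambda+e_\tau^2]+96\alpha^2 .$$
Summing over episodes gives
$$\sum_k\mathbb E[2b\Lambda+e_\tau^2]\le\frac{U^2}\alpha+96\alpha K=20U\sqrt K .$$
By (11), the regret is at most $10U\sqrt K/b+3bK/2=7.75\sqrt U K^{3/4}$.

**The lower bound.** Use the tasks from Proposition 1, with $g_1=0$ and with $g_2$ equal to the outcome $\pm1$. The continuation value is $\pm\Delta$. In every episode the learner makes the wrong decision with probability at least $1/3$, at an expected cost of $\Delta$. Averaged over $\mathbf u$, its regret is at least
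$$\frac{K\Delta}3=\frac{\sqrt{DK}}{12}\ge\frac{\sqrt U K^{3/4}}{17}. \qquad ∎$$

## References

Belomestny, D. (2011). On the rates of convergence of simulation-based optimization algorithms for optimal stopping problems. *Annals of Applied Probability*, 21.

Bhandari, J., Russo, D., and Singal, R. (2018). A finite time analysis of temporal difference learning with linear function approximation. *COLT*; arXiv:1806.02450.

Cesa-Bianchi, N., Long, P. M., and Warmuth, M. K. (1996). Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Transactions on Neural Networks*, 7.

Cheikhi, D., and Russo, D. (2023). On the statistical benefits of temporal difference learning. *ICML*.

Chen, Y., and Goldberg, D. A. (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Egloff, D. (2005). Monte Carlo algorithms for optimal stopping and statistical learning. *Annals of Applied Probability*, 15.

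Jiang, N., and Agarwal, A. (2018). Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*.

Konidaris, G., Niekum, S., and Thomas, P. S. (2011). TD$_\gamma$: Re-evaluating complex backups in temporal difference learning. *NIPS*.

Lee, W.-C., and Orabona, F. (2025). A robust $\tilde O(1/\sqrt T)$ rate for unprojected TD learning with linear function approximation. arXiv:2506.01052.

Lee, W.-C., and Orabona, F. (2026). A single stepsize suffices for unprojected linear TD(0): Simultaneous robust and fast rates via Polyak–Ruppert averaging. arXiv:2606.24981.

Liu, R., and Olshevsky, A. (2021). Temporal difference learning as gradient splitting. *ICML*.

Longstaff, F. A., and Schwartz, E. S. (2001). Valuing American options by simulation: A simple least-squares approach. *Review of Financial Studies*, 14.

Ollivier, Y. (2018). Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.

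Schapire, R. E., and Warmuth, M. K. (1996). On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 22.

Shalev-Shwartz, S., and Wexler, Y. (2016). Minimizing the maximal loss: How and why. *ICML*.

Singh, S. P., and Sutton, R. S. (1996). Reinforcement learning with replacing eligibility traces. *Machine Learning*, 22.

Sutton, R. S. (1988). Learning to predict by the methods of temporal differences. *Machine Learning*, 3.

Sutton, R. S., Mahmood, A. R., and White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 17.

Tsitsiklis, J. N., and Van Roy, B. (1999). Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control*, 44.

Tsitsiklis, J. N., and Van Roy, B. (2001). Regression methods for pricing complex American-style options. *IEEE Transactions on Neural Networks*, 12.

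Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van Hasselt, H., and Sutton, R. S. (2015). Learning to predict independent of span. arXiv:1508.04582.

van Seijen, H., Mahmood, A. R., Pilarski, P. M., Machado, M. C., and Sutton, R. S. (2016). True online temporal-difference learning. *JMLR*, 17.

Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67.

Zanger, D. Z. (2013). Quantitative error estimates for a least-squares Monte Carlo algorithm for American option pricing. *Finance and Stochastics*, 17.

Zhang, Z., Ji, X., and Du, S. S. (2022). Horizon-free reinforcement learning in polynomial time: The power of stationary policies. *COLT*.

Zhang, Z., Lee, J. D., Chen, Y., and Du, S. S. (2024). Horizon-free regret for linear Markov decision processes. *ICLR*.

Zhou, D., and Gu, Q. (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.

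Zhou, R., Zhang, Z., Fazel, M., and Du, S. S. (2026). Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.
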